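# Learning the Prior Scale with Langevin Monte Carlo and Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo, run on the likelihood alone and stopped early, has been proposed as a substitute for posterior inference under a normal prior. The proposal left open which algorithm corresponds to a prior on the scale, and what the statistical risk of the iterates is. We address both questions for the discrete time algorithm. We construct weights, from gradients the algorithm has already computed, that turn a single run into an exact importance sampler for a hierarchical posterior. This holds for any differentiable log likelihood and any step size. Our main theorem concerns concave log likelihoods with $L$-Lipschitz gradient, and step sizes at most $1/(2L)$. Averaged over a dyadic range of stopping times, the expected log weight differs from the log marginal likelihood by at most an absolute constant times the log Occam factor. The constant does not depend on the dimension, the condition number, or the step size. Under the same assumptions, a tempered version of the weights selects an iterate whose Rényi risk matches the standard bound for the best normal prior in the range covered by the run. The loss is a constant factor and an additive term doubly logarithmic in the run length. Finally, we give a logistic regression problem where the Langevin iterate has risk $O(1/n)$, while the whole gradient descent and ridge paths have constant risk.

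## 1 Introduction

Consider data $y$ whose density, given parameters $\beta\in\mathbb R^p$, is

$$f_{y|\beta}(\beta;y)=\exp(-F(\beta)).$$

We suppress the dependence of $F$ on $y$. Under the prior $\gamma_\lambda=\mathrm{Normal}(0,I_p/\lambda)$, the posterior and the negative log marginal likelihood are

$$\pi_\lambda(d\beta)\propto e^{-F(\beta)}\gamma_\lambda(d\beta),\qquad \Phi(\lambda)=-\log\int e^{-F}\,d\gamma_\lambda .$$

The precision $\lambda$ is rarely known. The Bayesian remedy is to give it a prior of its own, which requires comparing the integrals $\Phi(\lambda)$ across many scales.

In this paper we study the Langevin Monte Carlo iteration on the likelihood alone,

$$\beta^{(k)}=\beta^{(k-1)}-\tau\nabla F(\beta^{(k-1)})+\sqrt{2\tau}\,z^{(k)},\qquad \beta^{(0)}=0, \tag{1}$$

where $\tau>0$ is a step size and the $z^{(k)}$ are independent standard normal vectors. No prior appears in (1). One run may therefore carry information about many priors, just as one run of gradient descent traces out an approximate ridge path.

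### 1.1 Early stopping, and this paper

Sahoo, Ali and Dobriban, whose work is our starting point, proposed stopping (1) after about $1/(\tau\lambda)$ steps as an approximation to $\pi_\lambda$. They proved Wasserstein bounds for Gaussian linear regression. They also proved Kullback-Leibler bounds, growing with $p$, under strong log-concavity conditions. They closed by asking, among other things, whether a prior on the scale corresponds to any algorithm, and what the risk of the early-stopped iterates is.

A Wasserstein approximation to the posterior does not settle either question. It gives no way to compare different stopping times, and two laws that are close in Wasserstein distance can have very different risks. We work instead with importance weights. Informally, we show that:

> *a prior on the scale corresponds to drawing the stopping time with explicit weights, and for smooth log-concave likelihoods these weights lose only a constant multiple of the log Occam factor.*

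## 2 A look at the results

Fix a stopping time $k$. The gradient computed at step $l$ is followed by $k-l$ noise vectors. We spread it evenly over them, and define

$$a_{k,i}=-\sqrt{\frac\tau2}\,\sum_{l=0}^{i-1}\frac{\nabla F(\beta^{(l)})}{k-l},\qquad 
\Lambda_k=\sum_{i=1}^k\Big(\langle a_{k,i},z^{(i)}\rangle+\frac12\|a_{k,i}\|^2\Big). \tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm. This is only bookkeeping, and the iteration (1) is unchanged.

Now group the stopping times into blocks $\mathcal K_j=\{2^j+1,\dots,2^{j+1}\}$, for $j=0,\dots,J$. Fix probabilities $w_0,\dots,w_J$ summing to one, and an exponent $\eta\in(0,1]$. Our scheme is:

$$
\begin{aligned}
&\text{draw:}&& k_j \text{ uniformly from }\mathcal K_j,\text{ independently of the data and the noise};\\
&\text{run:}&& \text{the iteration (1), for }2^{J+1}\text{ steps};\\
&\text{compute:}&& \omega_j=w_j\exp\big(-\eta F(\beta^{(k_j)})-\Lambda_{k_j}\big),\qquad \hat Z=\textstyle\sum_j\omega_j;\\
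&\text{return:}&& \beta^{\rm out}=\beta^{(k_j)}\text{ with probability }\omega_j/\hat Z .
\end{aligned}\tag{3}
$$

The stopping time is thus selected after the run. The extra cost is $J+1$ evaluations of $F$ and, on average, a constant number of vector operations per iteration. The prior corresponding to (3) is the scale mixture

$$\gamma_w=\sum_{j=0}^J \frac{w_j}{2^{j}}\sum_{k\in\mathcal K_j}\gamma_{\lambda_k},\qquad \lambda_k=\frac1{2\tau k}. \tag{4}$$

For uniform $w$, this is roughly a log-uniform prior on the variance.

Our errors are measured against the *log Occam factor* (MacKay, 1992), taken with a positive sign:

$$\Delta(\lambda)=\Phi(\lambda)-F(\hat\beta_\lambda),\qquad \hat\beta_\lambda=\arg\min_\beta\Big\{F(\beta)+\frac\lambda2\|\beta\|^2\Big\}. \tag{5}$$

This is the complexity penalty that Bayes' rule itself charges. For linear regression with design $X$ and unit noise variance,

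$$\Delta(\lambda)=\tfrac12\log\det(I_p+X^\top X/\lambda)+\tfrac\lambda2\|\hat\beta_\lambda\|^2,$$

so directions on which the data are silent contribute nothing.

**A short example.** The spreading in (2) matters. Let $p=1$, $F(\beta)=L\beta^2/2$ and $\tau=1/(2L)$, so that $\Delta(\lambda_k)=\frac12\log(1+k)$. The usual Girsanov weight charges each gradient to the next noise vector. Its expected penalty is $\frac\tau4\sum_{l<k}\mathbb E\|\nabla F(\beta^{(l)})\|^2\ge(k-1)/8$. In (2), successive gradients cancel, and the expected penalty is of order $\log k$.

### 2.1 Overview of contributions

- In Section 4, we show that (3) is an exact importance sampler for the posterior under $\gamma_w$, for any differentiable $F$ and any step size.
- In Section 5, we prove our main theorem. For convex, $L$-smooth $F$ and $\tau\le1/(2L)$, the excess loss and the penalty $\Lambda_k$ are both $O(\Delta(\lambda))$ on average over a block of stopping times of order $1/(\tau\lambda)$.
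- In Section 6, we deduce an oracle inequality for the risk of (3) with $\eta=1/2$, under the same assumptions. We also show that neither gradient descent from the origin nor ridge regularization satisfies such an inequality.

### 2.2 Outline

Section 3 discusses earlier work. Sections 4 to 6 state the results, and Section 7 concludes. All proofs are in the appendix.

## 3 Related work

The link between early stopping and ridge regularization is best understood for least squares (Raskutti et al., 2014; Ali et al., 2019), where adaptive stopping rules are also available (Blanchard et al., 2018). For other losses, Wei et al. (2017) obtain fast rates under local upper and lower curvature bounds. Paik et al. (2025) use only convexity and smoothness, and obtain rates of order $n^{-1/2}$. Our risk bound gives fast rates, with an adaptive stopping time and no lower bound on curvature.

Apart from Sahoo et al., the closest work is that of Maclaurin et al. (2015). They view early-stopped gradient descent as variational inference, and choose the stopping time by estimating a lower bound on the log marginal likelihood from Hessians. They give no approximation guarantee, and they note that the required entropy is hard to track for Langevin dynamics. Clerico et al. (2022) use a related computation for generalization bounds. Other ways to weight a short chain use backward kernels (Neal, 2001; Salimans et al., 2015), or the Girsanov weight of a learned drift (Zhang and Chen, 2022). Generalization bounds for Langevin algorithms typically involve sums of squared gradient norms or variances (Mou et al., 2018; Negrea et al., 2019).

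The change of measure behind Theorem 1 is classical; see Lehec (2013). Spreading an increment over the remaining time appears in Eldan et al. (2020), who use it for the entropic central limit theorem, and in a related form in Altschuler and Chewi (2023). Our contribution is to show that the resulting weights are efficient for (1).

The proof borrows further tools. We split each iteration into a gradient step and a heat flow step, following Durmus et al. (2019) and the gradient flow viewpoint of Jordan et al. (1998). We use the suffix averaging identity of Shamir and Zhang (2013). Our martingale comparator resembles the martingales of Backhoff-Veraguas et al. (2020). Dimension-free analyses of Langevin algorithms, such as Freund et al. (2022) and Chen et al. (2026), are complementary to ours. They treat one known prior and can reach small error, whereas we treat all scales at once with error of order $\Delta$.

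Our risk benchmark comes from Barron and Cover (1991) and Zhang (2006), as does the exponential inequality in the proof of Theorem 3. See also Bhattacharya et al. (2019), and van der Vaart and van Zanten (2008) for Gaussian priors.

## 4 Exact weights for a generic likelihood

In this section and the next, $y$ is fixed and expectations are over the randomness of the algorithm.

**Theorem 1 (Exact weights).** *Let $F$ be differentiable and $\tau>0$. For every $k\geq1$ and every measurable $g\ge0$,*

$$\mathbb E\big[e^{-\Lambda_k}g(\beta^{(k)})\big]=\int g\,d\gamma_{\lambda_k}.$$

*Consequently, the scheme (3) satisfies*

$$\mathbb E\big[\hat Z\,g(\beta^{\rm out})\big]=\int g\,e^{-\eta F}\,d\gamma_w. \tag{6}$$

For $\eta=1$, this says that $\hat Z$ is unbiased for the marginal likelihood under $\gamma_w$. Moreover, $\beta^{\rm out}$ weighted by $\hat Z$ has exactly the hierarchical posterior law, with no discretization bias.

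Exact weights are useful only if $\Lambda_k$ is not too large. The next lemma expresses its size through sums of gradients over windows of every length.

**Lemma 1 (Multiscale form).** *Let $S_{k,r}=\sqrt{2\tau}\sum_{l=k-r}^{k-1}\nabla F(\beta^{(l)})$. If the gradients are square integrable, then*

$$\mathbb E\Lambda_k=\frac18\Big(\frac{\mathbb E\|S_{k,k}\|^2}{k}+\sum_{r=1}^{k-1}\frac{\mathbb E\|S_{k,r}\|^2}{r(r+1)}\Big).$$

## 5 Log-concave likelihoods

From now on we make two assumptions.

**Assumption A1 (Lipschitz smoothness).** For every $y$, the gradient $\nabla F$ is $L$-Lipschitz. The step size does not depend on $y$, and satisfies $\tau\le1/(2L)$.

**Assumption A2 (Log-concavity).** For every $y$, the function $F$ is convex.

We do not require strong convexity. The function $F$ need not have a minimizer, and $e^{-F}$ need not be integrable. We match the block $\mathcal K_j$ with the interval of precisions

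$$\mathcal L_j=\Big[\frac1{16\tau2^j},\ \frac1{8\tau2^j}\Big].$$

These intervals tile $[\lambda_{\min},1/(8\tau)]$, where $\lambda_{\min}=1/(16\tau2^J)$. With $\tau=1/(2L)$, the whole run takes $L/(4\lambda_{\min})$ steps. Throughout, $C$ and $c$ denote positive absolute constants, which may change between statements.

**Theorem 2 (Bound by the Occam factor).** *Assume A1 and A2. For every $j\ge0$ and every $\lambda\in\mathcal L_j$,*

$$\frac1{2^j}\sum_{k\in\mathcal K_j}\mathbb EF(\beta^{(k)})\le F(\hat\beta_\lambda)+C\Delta(\lambda),\qquad 
\frac1{2^j}\sum_{k\in\mathcal K_j}\mathbb E\Lambda_k\le C\Delta(\lambda).$$

Combining this with Theorem 1 gives guarantees for the marginal likelihood, and for the iterates without their weights.

**Corollary 1 (Marginal likelihood and posterior approximation).** *Assume A1 and A2, and let $\lambda\in\mathcal L_j$.*

*(a) We have*

$$\Big|\frac1{2^j}\sum_{k\in\mathcal K_j}\mathbb E\big[F(\beta^{(k)})+\Lambda_k\big]-\Phi(\lambda)\Big|\le C\Delta(\lambda),\qquad
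\frac1{2^j}\sum_{k\in\mathcal K_j}D_{\rm kl}(\beta^{(k)}\|\pi_{\lambda_k})\le C\Delta(\lambda).$$

*(b) Let $\pi_w$ and $\Phi_w$ be the posterior and the negative log marginal likelihood under $\gamma_w$. For $\eta=1$ and $j\le J$,*

$$\Phi_w+D_{\rm kl}(\beta^{\rm out}\|\pi_w)\le\mathbb E[-\log\hat Z]\le\Phi(\lambda)+C\Delta(\lambda)+\log(1/w_j).$$

Some remarks follow.

- For discrete data we have $F\ge0$, and hence $\Delta\le\Phi$. The upper bound in (b) is then $C\Phi(\lambda)+\log(1/w_j)$, simultaneously for all $\lambda$ covered by the run.

- The order $\Delta(\lambda)$ of the divergence bound in (a) cannot be improved. Take $F(\beta)=\lambda\|\beta\|^2/2$, so that $\Delta(\lambda)=(p/2)\log2$, and put $u=2\tau k\lambda\in[1/8,1/2]$. As $\tau\to0$, each coordinate of $\beta^{(k)}$ has variance $(1-e^{-u})/\lambda$. Under $\pi_{\lambda_k}$ the variance is $u/((1+u)\lambda)$, so the divergence is of order $p$.

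- Accordingly, we do not claim closeness in total variation, or that $\hat Z$ has small variance. The next section shows that an error of order $\Delta$ suffices to recover posterior rates of convergence.

- The main difficulty is that Lemma 1 involves about $\log k$ dyadic window lengths. A bound of order $\Delta$ at each length would give a total that diverges as $\tau\to0$. We bound the contribution of each length by how far the Ornstein-Uhlenbeck flow moves the law of the iterate in the corresponding time. Hardy's inequality then sums these displacements to a single relative entropy.

## 6 Statistical risk

### 6.1 An oracle inequality

Now let $y$ be random, with a density $f_0=e^{-F_0}$ that need not belong to the model. Write $f_\beta$ for the density of $y$ given $\beta$. Our loss is the Rényi divergence of order $1/2$,

$$D(\beta)=-2\log\int\sqrt{f_0f_\beta}.$$

If $y$ consists of $n$ independent and identically distributed observations under both laws, then $D(\beta)\ge n\,\mathrm{Hel}^2(\beta)$. Here $\mathrm{Hel}^2(\beta)\in[0,2]$ is the squared Hellinger distance between the laws of one observation.

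The benchmark is

$$\mathcal R(\lambda)=\mathbb E_y\Big[-2\log\int e^{(F_0-F(\beta))/2}\,\gamma_\lambda(d\beta)\Big]\in[0,\infty]. \tag{7}$$

This is the standard bound on the risk of an exact draw from the fractional posterior, proportional to $e^{-F/2}\gamma_\lambda$ (Zhang, 2006).

**Theorem 3 (Risk of the selected iterate).** *Assume A1 and A2, and run (3) with $\eta=1/2$, where $J$ and $w$ do not depend on $y$. For every $f_0$,*

$$\mathbb E\,D(\beta^{\rm out})\le\min_{0\le j\le J}\ \inf_{\lambda\in\mathcal L_j}\big\{C\,\mathcal R(\lambda)+2\log(1/w_j)\big\}.$$

**Corollary 2 (Prior mass and mutual information).** *In the setting of Theorem 3, let $\lambda\in\mathcal L_j$ with $j\le J$.*

*(a) For every $f_0$ and every fixed law $\nu$ on $\mathbb R^p$,*

$$\mathbb E\,D(\beta^{\rm out})\le C\Big\{\int D_{\rm kl}(f_0\|f_\beta)\,\nu(d\beta)+D_{\rm kl}(\nu\|\gamma_\lambda)\Big\}+2\log(1/w_j).$$

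*(b) If $\beta^*\sim\gamma_\lambda$ and $f_0=f_{\beta^*}$, then, averaging also over $\beta^*$,*

$$\mathbb E\,D(\beta^{\rm out})\le C\,I(\beta^*;y)+2\log(1/w_j),$$

*where $I(\beta^*;y)$ is the mutual information.*

We comment on these results.

- If $\lambda$ is known, take $w_j=1$. No weights are then needed, and the theorem bounds the risk of the plain iteration (1), stopped at a uniform time in $\mathcal K_j$. If $\lambda$ is unknown, uniform $w$ costs $2\log(J+1)$, which is doubly logarithmic in the run length.

- Part (a) needs only a prior mass condition. If $\gamma_\lambda\{\beta: D_{\rm kl}(f_0\|f_\beta)\le n\varepsilon^2\}\ge e^{-n\varepsilon^2}$, then conditioning $\gamma_\lambda$ on this set makes the braces at most $2n\varepsilon^2$.

- For example, consider well-specified logistic regression with $n$ independent and identically distributed observations, $\|x\|\le1$, and $\Sigma=\mathbb Exx^\top$. Then $L=n/4$ and $D_{\rm kl}(f_{\beta^*}\|f_\beta)\le\frac n8(\beta-\beta^*)^\top\Sigma(\beta-\beta^*)$. Taking $\nu=\mathrm{Normal}(\beta^*,(n\Sigma+\lambda I_p)^{-1})$ gives
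$$n\,\mathbb E\,\mathrm{Hel}^2(\beta^{\rm out})\le C\big\{\log\det(I_p+n\Sigma/\lambda)+\lambda\|\beta^*\|^2\big\}+2\log(1/w_j).$$
No factor exponential in $\|\beta^*\|$ appears.

- The selection step is tempered because even the exact hierarchical posterior can fail such an inequality. In logistic regression with design $X=I_n$, the marginal likelihood is $2^{-n}$ for every $\lambda$, so the prior on the scale is never updated. If $\beta^*=0$, prior variances above one give risk of order at least $n$, whereas $\mathcal R(n)=O(1)$.

### 6.2 The role of the noise

One might expect the noise in (1) to be only a nuisance for estimation. The next result shows that Theorem 3 fails without it, however the tuning parameter is chosen.

**Theorem 4 (Gradient descent and ridge can fail).** *For all large $n$, there is a well-specified logistic regression problem with $n$ independent and identically distributed observations, $p=n^3+2$, $L=n^{11}$ and $\|\beta^*\|^2=5$, with the following properties.*

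*(a) We have $\mathcal R(1)\le C$. Hence the iteration (1) with $\tau=1/(2L)$, stopped uniformly in a block $\mathcal K_j$ with $1\in\mathcal L_j$, satisfies $\mathbb E\,\mathrm{Hel}^2\le C/n$.*

*(b) With probability at least $1-1/n$, we have $\mathrm{Hel}^2(\beta)\ge c$ simultaneously for every ridge solution $\beta=\hat\beta_\lambda$, $\lambda>0$, and every iterate $\beta$ of gradient descent on $F$ started at zero with step sizes at most $1/L$.*

## 7 Conclusion

A prior on the scale can be implemented by weighting the stopping times of one Langevin run on the likelihood. For smooth log-concave likelihoods, the weights are accurate up to a constant multiple of the log Occam factor. This is enough for the selected iterate to inherit the standard risk bound of the best normal prior in the range covered.

Several questions remain. Our constants are large, and we have not optimized them. Theorem 2 averages over a block, and we have not proved it for each individual stopping time. Theorem 1 needs no convexity, so it would be useful to know for which non-convex models $\Lambda_k$ stays small. The question of Sahoo et al. about priors other than normal scale mixtures is not addressed here.

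## 8 Appendix

### 8.1 Proofs for Section 4

#### 8.1.1 Proof of Theorem 1

The gradient at step $l$ appears in exactly $k-l$ of the vectors $a_{k,i}$. Therefore

$$\beta^{(k)}=\sqrt{2\tau}\sum_{i=1}^k(z^{(i)}+a_{k,i}).$$

If $\varphi$ is the standard normal density, then $e^{-\Lambda_k}\prod_i\varphi(z^{(i)})=\prod_i\varphi(z^{(i)}+a_{k,i})$. The shift $a_{k,i}$ depends only on $z^{(1)},\dots,z^{(i-1)}$. Integrate in the order $i=k,\dots,1$, and use the translation invariance of Lebesgue measure at each step. This gives

$$\mathbb E[e^{-\Lambda_k}g(\beta^{(k)})]=\mathbb E\,g\Big(\sqrt{2\tau}\sum_{i=1}^k z^{(i)}\Big),$$

which is the first claim. Next, $\mathbb E[\hat Zg(\beta^{\rm out})]=\sum_j\mathbb E[\omega_jg(\beta^{(k_j)})]$. Conditioning on $k_j$ and applying the first claim to $ge^{-\eta F}$ gives (6). □

#### 8.1.2 Proof of Lemma 1

Put $g_l=\sqrt{2\tau}\nabla F(\beta^{(l)})$, so that $a_{k,i}=-\frac12\sum_{l<i}g_l/(k-l)$. The terms $\langle a_{k,i},z^{(i)}\rangle$ have mean zero. The number of indices $i\le k$ exceeding both $l$ and $l'$ is $\min(k-l,k-l')$. Hence

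$$\sum_{i=1}^k\|a_{k,i}\|^2=\frac14\sum_{l,l'<k}\frac{\langle g_l,g_{l'}\rangle}{\max(k-l,k-l')}.$$

Substitute $1/m=1/k+\sum_{r=m}^{k-1}1/(r(r+1))$, with $m=\max(k-l,k-l')$, and exchange the sums. □

### 8.2 Proofs for Section 5

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Inside $W_2$ and $D_{\rm kl}$, we identify random vectors with their laws. Let $G$ be a standard normal vector, and put $H(\mu)=D_{\rm kl}(\mu\|G)$. If $X\sim\mu$ is independent of $G$, let $\mu P_h$ be the law of $e^{-h}X+\sqrt{1-e^{-2h}}\,G$. The map $\mu\mapsto\mu P_h$ does not increase $W_2$ distances. We use the following known facts.

**Lemma 2 (Properties of the Ornstein-Uhlenbeck flow).** *Let $\mu,\nu$ have finite second moments, with $H(\nu)<\infty$.*

*(a) $W_2^2(\nu,G)\le2H(\nu)$.*

*(b) For $h>0$,*
$$e^hW_2^2(\mu P_h,\nu)+2(e^h-1)H(\mu P_h)\le W_2^2(\mu,\nu)+2(e^h-1)H(\nu).$$

*(c) There is a function $v\ge0$ with $\int_0^\infty v^2\le H(\nu)$ and $W_2(\nu P_h,\nu)\le\int_0^hv$ for all $h\geq0$.*

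Part (a) is due to Talagrand (1996). Parts (b) and (c) are the evolution variational inequality and the energy identity for the Wasserstein gradient flow of $H$ (Ambrosio et al., 2008, Chapter 11). The integrated form in (b) is Proposition 3.1 of Daneri and Savaré (2008). For (c), see also Otto and Villani (2000).

**Rescaling.** Fix $K=2^j$ and $\lambda\in\mathcal L_j$, and write $\Delta=\Delta(\lambda)$. Define

$$N=\frac1{2\tau\lambda}\in[4K,8K],\qquad b=\frac{\hat\beta_\lambda}{\sqrt{2\tau}},\qquad V(x)=F(\sqrt{2\tau}\,x)-F(\hat\beta_\lambda).$$

Then $V$ is convex with 1-Lipschitz gradient, $V(b)=0$, and $\nabla V(b)=-b/N$. With $x_l=\beta^{(l)}/\sqrt{2\tau}$ and $g_l=\nabla V(x_l)$, the iteration (1) becomes

$$x_l^+=x_l-\tfrac12g_l,\qquad x_{l+1}=x_l^++z^{(l+1)}.$$

All these vectors are square integrable. We write $\ell_l=\mathbb EV(x_l^+)$.

**The posterior.** The function $\tilde V(u)=V(b+u)+\langle b,u\rangle/N$ is convex and nonnegative, and vanishes at zero. Let $U$ have density proportional to $\exp(-\tilde V(\sqrt Nu)-\|u\|^2/2)$, so that $b+\sqrt NU$ is a rescaled posterior draw. Completing the square in (5) gives

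$$\Delta=\frac{\|b\|^2}{2N}+\mathbb E\tilde V(\sqrt NU)+H(U). \tag{8}$$

All three terms are nonnegative. In particular, by Lemma 2(a),

$$\|b\|^2\le2N\Delta,\qquad\|\mathbb EU\|^2\le W_2^2(U,G)\le2H(U)\le2\Delta. \tag{9}$$

For $0\le t\le N$, convexity gives $\tilde V(\sqrt tU)\le\tilde V(\sqrt NU)$. Also, $\|b\|\,\|\mathbb EU\|/\sqrt N\le\|b\|^2/(2N)+H(U)$. So (8) implies

$$\mathbb EV(b+\sqrt t\,U)\le\Delta,\qquad0\le t\le N. \tag{10}$$

#### 8.2.1 Proof of Theorem 2

We use helper Lemmas 3, 4 and 5, proved below.

**The loss.** By convexity, $V(x_k)\le V(x_k^+)+\frac12\|g_k\|^2$. Lemma 4(b) therefore gives $K^{-1}\sum_{k\in\mathcal K_j}\mathbb EV(x_k)\lesssim\Delta$. This is the first claim.

**Long windows.** For the second claim we use Lemma 1, where $S_{k,r}=\sum_{l=k-r}^{k-1}g_l$. Fix $k\in\mathcal K_j$. The terms with $r\ge K/2$, including $r=k$, have total coefficient at most $3/K$. By Lemma 4(c), they contribute $\lesssim\Delta$. It remains to treat $1\le r<K/2$, so we may assume $K\ge4$.

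**Short windows.** Fix such an $r$, and let $s=k-1-r$. Then $s>K/2\ge N/16$, $r<s$, and $s+r\le N/2$. We will apply Lemma 3 to the steps $s+1,\dots,s+r$. The free evolution over these steps is

$$X=x_s^++\sum_{l=s+1}^{s+r}z^{(l)}.$$

To build the comparator, couple $Q=(x_s^+-b)/\sqrt s$ optimally with $U$. By Lemma 4(a), $\mathbb E\|Q-U\|^2\lesssim\Delta$. Set

$$\epsilon=\frac{\sqrt{s+r}-\sqrt s}{\sqrt N-\sqrt s}\in(0,1),\qquad\text{so that}\quad\epsilon\lesssim\frac rN,$$

and define

$$Y=(1-\epsilon)x_s^++\epsilon(b+\sqrt NU)=b+\sqrt{s+r}\,Q+\epsilon\sqrt N(U-Q).$$

The first expression, together with convexity, (10) and Lemma 4(a), gives

$$\mathbb EV(Y)\le(1-\epsilon)\ell_s+\epsilon\Delta\le\ell_s+9\epsilon\Delta. \tag{11}$$

The second expression controls $W_2(X,Y)$. Let $\mu$ be the law of $Q$, and define $h$ by $e^{2h}=1+r/s$, so that $h\le r/(2s)$. Then $(X-b)/\sqrt{s+r}$ has law $\mu P_h$. Hence

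$$W_2(X,Y)\le\sqrt{s+r}\,W_2(\mu P_h,\mu)+C\epsilon\sqrt{N\Delta}.$$

Let $\mu_s$ and $\delta_s(r)$ be as in Lemma 5. Since $W_2^2(\mu,\mu_s)\le\mathbb E\|g_s\|^2/(4s)$, the triangle inequality gives $W_2(\mu P_h,\mu)\le\delta_s(r)+(\mathbb E\|g_s\|^2/s)^{1/2}$. Thus

$$W_2^2(X,Y)\lesssim s\,\delta_s(r)^2+\mathbb E\|g_s\|^2+r^2\Delta/N. \tag{12}$$

Write $A_r=r^{-1}\sum_{l=k-r}^{k-1}\ell_l$. Inserting (11) and (12) into Lemma 3(b) yields

$$\mathbb E\|S_{k,r}\|^2\le C\Big\{s\,\delta_s(r)^2+\mathbb E\|g_s\|^2+\frac{r^2\Delta}N\Big\}+8r(\ell_s-A_r). \tag{13}$$

**Summation.** Divide (13) by $r(r+1)$, and sum over $1\le r<K/2$. Because $(\ell_s-A_r)/(r+1)=A_{r+1}-A_r$, the last term telescopes to $8(A_{K/2}-A_1)$. This is $\lesssim\Delta$, since $A_{K/2}\lesssim\Delta$ by Lemma 4(b), and $A_1\ge-8\Delta$ by Lemma 4(a). The terms $r^2\Delta/N$ also contribute $\lesssim\Delta$.

Finally, average over $k\in\mathcal K_j$. Each pair $(s,r)$ arises from at most one $k$. Therefore

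$$\frac1K\sum_{k\in\mathcal K_j}\mathbb E\Lambda_k\lesssim\Delta+\frac1K\sum_{K/2<s\le2K}\Big\{s\sum_{r\ge1}\frac{\delta_s(r)^2}{r^2}+\mathbb E\|g_s\|^2\Big\}\lesssim\Delta,$$

by Lemma 5 and Lemma 4(b). □

#### 8.2.2 Statement and proof of helper Lemma 3

**Lemma 3.** *Let $0\le s\le t$, and let $X=x_s+\sum_{l=s+1}^tz^{(l)}$. Let $\nu$ have finite second moment, and put $B=\sum_{l=s}^t\big(\int V d\nu-\ell_l\big)$. Then:*

*(a) $W_2^2(x_t^+,\nu)+\frac18\sum_{l=s}^t\mathbb E\|g_l\|^2\le W_2^2(X,\nu)+B$;*

*(b) $\mathbb E\big\|\sum_{l=s}^tg_l\big\|^2\le16\,W_2^2(X,\nu)+8B$.*

*Proof.* Smoothness gives $V(x_l^+)\le V(x_l)-\frac38\|g_l\|^2$. Convexity gives $\langle g_l,x_l-u\rangle\ge V(x_l)-V(u)$ for every $u$. Expanding the square, we obtain

$$\|x_l^+-u\|^2+\tfrac18\|g_l\|^2\le\|x_l-u\|^2+V(u)-V(x_l^+). \tag{14}$$

Enlarging the probability space if needed, let $Y\sim\nu$ be optimally coupled with $X$. Put $Y_l=\mathbb E[Y\mid z^{(1)},\dots,z^{(l)}]$. By Jensen's inequality, $\mathbb EV(Y_l)\le\int Vd\nu$. The vectors $d_l=z^{(l)}-(Y_l-Y_{l-1})$ are martingale differences, so

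$$\mathbb E\|x_l-Y_l\|^2=\mathbb E\|x_{l-1}^+-Y_{l-1}\|^2+\mathbb E\|d_l\|^2.$$

Apply (14) with $u=Y_l$, take expectations, and sum over $l=s,\dots,t$. This gives

$$\mathbb E\|x_t^+-Y_t\|^2+\frac18\sum_{l=s}^t\mathbb E\|g_l\|^2\le\mathbb E\|x_s-Y_s\|^2+\sum_{l=s+1}^t\mathbb E\|d_l\|^2+B.$$

By orthogonality, the right side equals $\mathbb E\|X-Y_t\|^2+B$. Adding $\mathbb E\|Y-Y_t\|^2$ to both sides gives

$$\mathbb E\|x_t^+-Y\|^2+\frac18\sum_{l=s}^t\mathbb E\|g_l\|^2\le W_2^2(X,\nu)+B.$$

This proves (a). Since $\frac12\sum_{l=s}^tg_l=(X-Y)+(Y-x_t^+)$, it also proves (b). □

#### 8.2.3 Statement and proof of helper Lemma 4

**Lemma 4.** *For $0\le s\le t\le2K$:*

*(a) $\ell_t\ge-8\Delta$ and $W_2^2(x_t^+,\,b+\sqrt t\,U)\le15N\Delta$;*

*(b) $\sum_{l=0}^{2K}\big(|\ell_l|+\mathbb E\|g_l\|^2\big)\lesssim N\Delta$;*

*(c) $\mathbb E\big\|\sum_{l=s}^tg_l\big\|^2\lesssim N\Delta$.*

*Proof.* Apply Lemma 3(a) to the steps $0,\dots,t$, with $\nu$ the law of $b+\sqrt tU$. Here $X$ has the law of $\sqrt tG$. By (9) and $t\le N/2$, we have $W_2^2(X,\nu)\le2\|b\|^2+4t\Delta\le6N\Delta$. Using (10) and $t+1\le N$,

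$$W_2^2(x_t^+,b+\sqrt tU)+\sum_{l=0}^t\Big(\ell_l+\frac18\mathbb E\|g_l\|^2\Big)\le7N\Delta. \tag{15}$$

Let $M=\max_{l\le2K}\|\mathbb Ex_l^+-b\|$. Since $\tilde V\ge0$, we have $\ell_l\ge-\|b\|M/N$. So the squared distance in (15) is at most $7N\Delta+\|b\|M$. Comparing means,

$$\|\mathbb Ex_t^+-b\|^2\le2(7N\Delta+\|b\|M)+2t\|\mathbb EU\|^2\le16N\Delta+2\|b\|M.$$

Maximizing over $t$, solving the quadratic inequality, and using (9), we find $M\le4\sqrt{2N\Delta}$. Hence $\|b\|M\le8N\Delta$, which gives (a).

Since $|\ell_l|\le\ell_l+16\Delta$, part (b) follows from (15) with $t=2K$. Part (c) with $s=0$ follows from Lemma 3(b) with the same $\nu$, because $B\le9N\Delta$. A general window is a difference of two such sums. □

#### 8.2.4 Statement and proof of helper Lemma 5

**Lemma 5.** *Let $K\ge2$. Let $\mu_s$ be the law of $(x_s-b)/\sqrt s$, and let $\delta_s(r)=\sup_{0\le h\le r/(2s)}W_2(\mu_sP_h,\mu_s)$. Then*

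$$\sum_{K/2<s\le2K}s\sum_{r\ge1}\frac{\delta_s(r)^2}{r^2}\le2\sum_{K/2<s\le2K}H(\mu_s)\lesssim K\Delta.$$

*Proof.* We start with the second inequality. Let $\mu_s^+$ be the law of $(x_s^+-b)/\sqrt s$, and put $q_s=W_2^2(\mu_s^+,U)$. For $2\le s\le2K$, we have $\mu_s=\mu_{s-1}^+P_h$, where $e^h=\sqrt{s/(s-1)}$. Moreover, $1/s\le2(e^h-1)\le2/s$. Lemma 2(b) and $H(U)\le\Delta$ give

$$W_2^2(\mu_s,U)+H(\mu_s)/s\le q_{s-1}+2\Delta/s.$$

Next apply Lemma 3(a) to the single step $s$, with comparator $b+\sqrt sU$. By (10) and Lemma 4(a), this gives $q_s\le W_2^2(\mu_s,U)+9\Delta/s$. Hence

$$H(\mu_s)/s\le q_{s-1}-q_s+11\Delta/s.$$

Sum over $K/2<s\le2K$. Since $q_{K/2}\lesssim\Delta$ by Lemma 4(a), the second inequality follows.

For the first inequality, take $v$ from Lemma 2(c), applied to $\mu_s$. Let $v_i$ be its integral over $[(i-1)/(2s),\,i/(2s)]$. Then $\delta_s(r)\le\sum_{i\le r}v_i$, and the Cauchy-Schwarz inequality gives $\sum_iv_i^2\le H(\mu_s)/(2s)$. By Hardy's inequality,

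$$\sum_{r\ge1}\frac{\delta_s(r)^2}{r^2}\le\sum_{r\ge1}\Big(\frac1r\sum_{i\le r}v_i\Big)^2\le4\sum_iv_i^2\le\frac{2H(\mu_s)}s.\qquad\square$$

#### 8.2.5 Proof of Corollary 1

We use a standard argument for importance weights; see, e.g., Domke and Sheldon (2018). Let $\mathbb P$ be the law of all the randomness in the algorithm, and set $d\mathbb Q=\exp(\Phi(\lambda_k)-F(\beta^{(k)})-\Lambda_k)\,d\mathbb P$. By Theorem 1, $\mathbb Q$ is a probability measure under which $\beta^{(k)}\sim\pi_{\lambda_k}$. The data processing inequality gives

$$0\le D_{\rm kl}(\beta^{(k)}\|\pi_{\lambda_k})\le D_{\rm kl}(\mathbb P\|\mathbb Q)=\mathbb E[F(\beta^{(k)})+\Lambda_k]-\Phi(\lambda_k). \tag{16}$$

The identity (8) holds at any precision, and shows that $\Phi(\lambda')\ge\min_\beta\{F(\beta)+\lambda'\|\beta\|^2/2\}$ for all $\lambda'>0$. For $k\in\mathcal K_j$ we have $\lambda_k\ge\lambda$, and so

$$\Phi(\lambda_k)\ge F(\hat\beta_\lambda)=\Phi(\lambda)-\Delta(\lambda).$$

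Averaging (16) over $k$ and applying Theorem 2 proves both claims in (a).

The same argument, with $d\mathbb Q=\hat Ze^{\Phi_w}d\mathbb P$, proves the first inequality in (b). The second follows from $\hat Z\ge\omega_j$ and (a). □

### 8.3 Proofs for Section 6

Let $\rho=\rho(y)$ be the quantity inside the expectation in (7). Its negative part is integrable, because $\mathbb E_ye^{-\rho/2}\le1$. By the Gibbs variational principle,

$$\rho=\min_\nu\Big\{\int F\,d\nu-F_0+2D_{\rm kl}(\nu\|\gamma_\lambda)\Big\}\ge\Phi(\lambda)-F_0. \tag{17}$$

#### 8.3.1 Proof of Theorem 3

Fix $j$ and $\lambda\in\mathcal L_j$. We may assume $w_j>0$ and $\mathcal R(\lambda)<\infty$. Let

$$T=\hat Z\exp\big(F_0/2+D(\beta^{\rm out})/2\big).$$

For each fixed $\beta$, we have $\mathbb E_y\exp((F_0-F(\beta))/2)=\exp(-D(\beta)/2)$. So (6) and Tonelli's theorem give $\mathbb ET=1$. Since $\hat Z\ge\omega_j$,

$$D(\beta^{\rm out})\le2\log T+2\log(1/w_j)+F(\beta^{(k_j)})-F_0+2\Lambda_{k_j}.$$

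Take expectations given $y$. Jensen's inequality and Theorem 2 yield

$$\mathbb E[D(\beta^{\rm out})\mid y]\le2\log\mathbb E[T\mid y]+2\log(1/w_j)+F(\hat\beta_\lambda)-F_0+C\Delta(\lambda).$$

The first term has nonpositive expectation. By (17) and $\Delta\ge0$, we have $F(\hat\beta_\lambda)-F_0\le\rho$. Helper Lemma 6 bounds the expectation of the last term, which completes the proof. □

#### 8.3.2 Statement and proof of helper Lemma 6

**Lemma 6.** *Under A1 and A2, $\mathbb E_y\Delta(\lambda)\le16\,\mathcal R(\lambda)$.*

*Proof.* Assume $\mathcal R(\lambda)<\infty$. Let $\nu$ attain the minimum in (17), let $m$ be its mean, and let $Y\sim\nu$. Let $\nu'$ be the law of $0.9Y+0.1\hat\beta_\lambda$, and let $\gamma'=\mathrm{Normal}(0,0.81\,I_p/\lambda)$. Writing $H_0=D_{\rm kl}(\nu\|\mathrm{Normal}(m,I_p/\lambda))$, we have

$$D_{\rm kl}(\nu\|\gamma_\lambda)=H_0+\frac\lambda2\|m\|^2,\qquad D_{\rm kl}(\nu'\|\gamma')=H_0+\frac\lambda2\|m+\hat\beta_\lambda/9\|^2.$$

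Now $\|m+u\|^2\le\frac32\|m\|^2+3\|u\|^2$, and $\frac\lambda2\|\hat\beta_\lambda\|^2\le\Delta$ by (8). Therefore

$$D_{\rm kl}(\nu'\|\gamma')\le\tfrac32D_{\rm kl}(\nu\|\gamma_\lambda)+\Delta/27.$$

Put $\zeta=\log\int e^{F_0-F}d\gamma'$. The measure $\gamma'$ does not depend on $y$, so $\mathbb E_ye^\zeta\le1$ and $\mathbb E_y\zeta\le0$. By the Gibbs variational principle and the convexity of $F$,

$$
\begin{aligned}
-\zeta&\le0.9\Big(\int Fd\nu-F_0\Big)+0.1\big(F(\hat\beta_\lambda)-F_0\big)+\tfrac32D_{\rm kl}(\nu\|\gamma_\lambda)+\Delta/27\\
&\le0.9\rho+0.1(\rho-\Delta)+\Delta/27.
\end{aligned}
$$

The second line uses (17) and the definition of $\Delta$. Since $\frac1{10}-\frac1{27}>\frac1{16}$, we get $\Delta\le16(\rho+\zeta)$. Taking expectations proves the lemma. □

#### 8.3.3 Proof of Corollary 2

For (a), insert the fixed law $\nu$ into (17), take expectations over $y$, and apply Theorem 3.

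For (b), insert $\nu=\pi_\lambda$ into (17). This gives $\rho\le(\Phi(\lambda)-F_0)+D_{\rm kl}(\pi_\lambda\|\gamma_\lambda)$. Under the joint law of $(\beta^*,y)$, each of the two terms has expectation $I(\beta^*;y)$. Now average Theorem 3 over $\beta^*$. □

#### 8.3.4 Proof of Theorem 4

**The problem.** Write $\beta=(\beta_1,\beta_2,\theta)$, with $\theta\in\mathbb R^{n^3}$. Set $A=n^5$ and $B=n$. A covariate is of one of two types, each with probability $1/2$:

$$x=A\,(1,-1,e_\iota/n)\qquad\text{or}\qquad x=x_B=B\,(0,1,0).$$

Here $e_\iota$ is a uniformly random coordinate vector in $\mathbb R^{n^3}$. The label is $+1$ with probability $\sigma(x^\top\beta)$, where $\sigma(t)=1/(1+e^{-t})$, and is $-1$ otherwise. The truth is $\beta^*=(2,1,0)$, so all true margins $x^\top\beta^*$ are at least $n$. Since $\|x\|^2\le3A^2$, we may take $L=nA^2=n^{11}$.

**Part (a).** Let $\nu$ be $\gamma_1$ conditioned on the event

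$$\{\beta_1\in[4,5],\ \beta_2\in[1,2],\ \max_i|\theta_i|\le n\}.$$

This event has probability at least $c$, so $D_{\rm kl}(\nu\|\gamma_1)\le C$. On it, every margin $x^\top\beta$ lies in $[n,5A]$. Bounding the divergence between the label distributions by their cross entropy gives

$$D_{\rm kl}(f_{\beta^*}\|f_\beta)\le n\{e^{-n}+e^{-n}(5A+1)\}\le C.$$

So $\mathcal R(1)\le C$ by (17). The risk bound follows from Theorem 3 with $w_j=1$.

**Part (b).** For large $n$, the following event has probability at least $1-1/n$: all labels are $+1$, both types occur, and the sampled indices $\iota$ are distinct. We work on this event. Let $n_A$ and $n_B$ count the two types, and let $\bar x$ be the sum of the covariates of the first type.

Every gradient descent iterate lies in the span of $\bar x$ and $x_B$, by induction. So does every ridge solution, by uniqueness, symmetry, and its stationarity condition. For $\beta$ in this span, $\theta_i=\beta_1/(nn_A)$ at sampled indices, and $\theta_i=0$ elsewhere. The training margins of the two types are therefore

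$$u=A\Big(\beta_1-\beta_2+\frac{\beta_1}{n^2n_A}\Big),\qquad v=B\beta_2.$$

We have $-\nabla F=\sigma(-u)\bar x+n_B\sigma(-v)x_B$. Its inner products with training covariates of the two types are

$$\dot u=A^2(2n_A+n^{-2})\sigma(-u)-ABn_B\sigma(-v),\qquad\dot v=B^2n_B\sigma(-v)-ABn_A\sigma(-u).$$

Let $v_+=\max(v,0)$ and $T_0=\log(6nA/B)$. Suppose $u\ge v_++T_0$. Since $\sigma(-u)<e^{-u}$ and $\sigma(-v)\ge e^{-v_+}/2$, we get $\sigma(-u)<B\sigma(-v)/(3nA)$. Hence $\dot u<0<\dot v$.

A gradient step therefore decreases $u-v_+$ whenever $u-v_+\ge T_0$. Any step changes $u-v_+$ by at most $6$, because $|\dot u|,|\dot v|\le3L$. Starting from zero, all iterates thus satisfy

$$u\le v_++T_0+6. \tag{18}$$

A ridge solution satisfies $\lambda u=\dot u$. This rules out $u\ge v_++T_0$, so (18) holds for ridge as well.

If both $v>1$ and $\beta_1>\beta_2$, then $u\ge A\beta_2/n^3=nv$. This contradicts (18) for large $n$, since $T_0=O(\log n)$. So one of two cases holds.

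- If $v\le1$, the fitted probability of $+1$ at $x_B$ is at most $\sigma(1)$.
- If $\beta_1\le\beta_2$, the fitted probability of $+1$ is at most $1/2$ at every covariate of the first type whose index was not sampled.

In either case, the fitted probability is at most $\sigma(1)$ on a set of covariates of probability at least $1/4$. The true probability there is at least $\sigma(n)$. Hence $\mathrm{Hel}^2(\beta)\ge c$. □

## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.

J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann, and S. Källblad. Martingale Benamou-Brenier: a probabilistic perspective. *Annals of Probability*, 48, 2020.

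A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.

A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Annals of Statistics*, 47, 2019.

G. Blanchard, M. Hoffmann, and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, 6, 2018.

Y. Chen, F. Pedrotti, and P. A. Whalley. Dimension-free regimes for unadjusted Langevin in ridge-separable models: a subspace robust Wasserstein analysis. arXiv:2610.31431, 2026.

E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525, 2022.

S. Daneri and G. Savaré. Eulerian calculus for the displacement convexity in the Wasserstein distance. *SIAM Journal on Mathematical Analysis*, 40, 2008.

J. Domke and D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018.

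A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *Journal of Machine Learning Research*, 20, 2019.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

Y. Freund, Y.-A. Ma, and T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *Journal of Machine Learning Research*, 23, 2022.

R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker-Planck equation. *SIAM Journal on Mathematical Analysis*, 29, 1998.

J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 2013.

D. J. C. MacKay. Bayesian interpolation. *Neural Computation*, 4, 1992.

D. Maclaurin, D. Duvenaud, and R. P. Adams. Early stopping is nonparametric variational inference. arXiv:1504.01344, 2015.

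W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. *COLT*, 2018.

R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 11, 2001.

J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.

G. Raskutti, M. J. Wainwright, and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *Journal of Machine Learning Research*, 15, 2014.

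D. Sahoo, A. Ali, and E. Dobriban. Computationally efficient posterior inference with Langevin Monte Carlo and early stopping. Manuscript.

T. Salimans, D. P. Kingma, and M. Welling. Markov chain Monte Carlo and variational inference: bridging the gap. *ICML*, 2015.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 36, 2008.

Y. Wei, F. Yang, and M. J. Wainwright. Early stopping for kernel boosting algorithms: a general analysis with localized complexities. *NeurIPS*, 2017.

Q. Zhang and Y. Chen. Path integral sampler: a stochastic control approach for sampling. *ICLR*, 2022.

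T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.
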